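\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,times,algorithm}
\usepackage[noend]{algpseudocode}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\tO}{\tilde{O}}
\newcommand{\Mem}{\mathcal{M}}
\newcommand{\Claim}{\mathsf{Claim}}
\newcommand{\Root}{\mathsf{Root}}
\newcommand{\Land}{\mathsf{Land}}
\newcommand{\Zero}{\mathsf{Zero}}
\newcommand{\Lose}{\mathsf{Lose}}
\newcommand{\Start}{\mathsf{Start}}
\newcommand{\onepass}{\texttt{OnePass}}

\begin{document}

\title{Variance Reduction Is Optimal:\\ Pass--Memory Trade-offs for Solving Markov Decision Processes}
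\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Variance reduced value iteration solves a discounted Markov Decision Process (DMDP) by reading the transition table a few times and working with a small sample in between. We determine how well any algorithm with this access pattern can do. Consider a DMDP with $|S|$ states, $|A|$ actions, rewards in $[-M,M]$, and effective horizon $H=1/(1-\gamma)$. We show that the memory necessary and sufficient for computing an $\epsilon$-optimal policy in $k$ passes is
\[
|S||A|\cdot\min\Big\{|S|,\ H\Big(\frac{HM}{\epsilon}\Big)^{2/k}\Big\},
\]
up to factors polynomial in $k$ and in logarithms of the parameters, provided $H$ and $|S|$ exceed such factors. The lower bound is unconditional. It holds for randomized algorithms that store arbitrary information and have unlimited computing power.

We also show that with many actions and memory somewhat below $|S||A|$, no algorithm improves on the convergence rate $\gamma^k$ of plain value iteration. Further, for turn-based stochastic games and logarithmically many passes, the factor $H$ becomes $H^2$. Games are therefore strictly harder than DMDPs in this model, although the two problems have the same sample complexity.

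Our lower bounds view a policy as the prover in an interactive proof. A DMDP can then follow pointers through a table as large as its transition table, while its states hold only short fingerprints of those pointers.
\end{abstract}

\section{Introduction}

The transition table of a discounted Markov Decision Process (DMDP) has $|S|^2|A|$ entries, while a solution has only $|S|$. For large instances the main expense is reading this table. Write $H=1/(1-\gamma)$. Value iteration reads the table about $H\log(HM/\epsilon)$ times and remembers almost nothing about it. At the other extreme, one can read it once, draw $\tO(H^3M^2/\epsilon^2)$ samples from each row, and solve the empirical model.\footnote{$\tO$ hides factors polylogarithmic in $|S|$, $|A|$, $H$, $HM/\epsilon$, the number of passes, and the inverse failure probability.}

Sidford, Wang, Wu, and Ye \cite{SWWY} found a way to avoid both costs. Their algorithm uses one exact reading of the table to compute offsets at the current values, and then halves the error using only $\tO(H^3)$ samples per row. Thus logarithmically many readings suffice, with a sample whose size is essentially independent of $\epsilon$. They asked for a better dependence on the discount factor, and expressed the hope that sampling could give linearly convergent methods for other convex programs. The exponent $3$ has since been reduced to $2$ \cite{JKSW}.

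This paper asks where the approach ends. Must the sample grow with $H$ at all? Would a cleverer summary, such as a graph sparsifier or a linear sketch, do better than samples? Could the convergence be superlinear? Could some form of momentum reduce the number of readings without storing anything? We answer these questions in the multi-pass streaming model, which places no restriction on what is stored or computed between readings.

\subsection{Our Results}

A \emph{$k$-pass algorithm} reads the rows of the DMDP $k$ times in a fixed order (Definition~\ref{def:model}). Throughout, $L=\lceil\log_2(2|S||A|)\rceil$ and $C$ is a sufficiently large absolute constant. Lower bounds are for success probability $2/3$. Two of them assume
\begin{equation}\label{eq:range}
|A|\ge2,\qquad H\ge 40kL,\qquad |S|\ge (kL)^{C}.
\end{equation}

\begin{theorem}[Pass--Memory Trade-off]\label{thm:main}
Let $k\ge1$, $0<\epsilon\le HM/4$, and
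\[
\Mem_k=|S||A|\cdot\min\big\{|S|,\ H(HM/\epsilon)^{2/k}\big\}.
\]
\begin{enumerate}
\item[(a)] There is a $k$-pass algorithm that computes an $\epsilon$-optimal policy and $\epsilon$-optimal values with probability $1-\delta$, using $\tO(\Mem_k)$ bits of memory.
\item[(b)] Under \eqref{eq:range}, every $k$-pass algorithm that computes either of these needs $\Mem_k/(kL)^{C}$ bits.
\end{enumerate}
\end{theorem}

For $k=1$ the second term gives the minimax sample complexity $|S||A|H^3M^2/\epsilon^2$, so no one-pass summary is substantially smaller than a random sample. Additional passes divide the exponent of the relative accuracy, but they do not touch the leading factor $H$. In particular, let $H\le|S|$. Then $\tO(|S||A|H)$ bits suffice with logarithmically many passes, whereas $|S||A|H^{1-c}$ bits force $kL\ge H^{\Omega(c)}$, even at the crude accuracy $\epsilon=HM/4$. The theorem also shows that linear convergence is the best possible. Until the whole table fits, multiplying the memory by a large factor $B$ gains a factor of about $\sqrt B$ in accuracy per pass, and no more.

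Our second result concerns algorithms that cannot store a number for every state-action pair. Value iteration uses $\tO(|S|)$ bits and has error at most $2\gamma^kHM$ after $k$ passes. This cannot be accelerated.

\begin{theorem}[Optimality of Value Iteration]\label{thm:vi}
Let $|A|\ge2$ and $|S|\ge192k^3L^2$. Every $k$-pass algorithm that computes $\epsilon$-optimal values or an $\epsilon$-optimal policy for $\epsilon=\gamma^{k+1}HM/4$ needs $\Omega(|S||A|/(k^6L^2))$ bits.
\end{theorem}

The same construction shows that few-pass linear convergence does not extend to general linear programs, even well-scaled ones with few variables.

\begin{corollary}[Linear Programs]\label{cor:lp}
Let $1\le k\le1/(5\epsilon)$. Consider systems of at most $m$ linear inequalities over $[0,1]^n$, where $n=O(k^3\log^2m)$ and each coefficient vector has $\ell_1$-norm at most $2$. A $k$-pass algorithm needs $\Omega(m/(k^6\log^2m))$ bits to distinguish feasible systems from those in which every point violates some inequality by more than $\epsilon$.
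\end{corollary}

Finally, adding an opponent changes the answer.

\begin{theorem}[Stochastic Games]\label{thm:games}
Let $0<\epsilon\le M/4$ and $\Mem'_k=|S||A|\min\{|S|,H^2(M/\epsilon)^{2/k}\}$. Under \eqref{eq:range}, computing $\epsilon$-optimal values of a turn-based stochastic game in $k$ passes needs $\Mem'_k/(kL)^C$ bits. If $k\ge\log_2H$, then $\tO(\Mem'_k)$ bits suffice.
\end{theorem}

These are results about passes and memory. They do not bound the running time of algorithms with random access to the input.

\subsection{Approach Overview}

We reduce from pointer chasing: given $z_0$ and tables $f_1,\dots,f_k$, compute $z_k$, where $z_t=f_t(z_{t-1})$. If the tables arrive in reverse order, a $k$-pass algorithm must store a large part of one of them. The obvious encoding uses one state per pointer, and so cannot give a bound above $|S|$. We instead let a state be a \emph{claim} about a short random fingerprint of $z_t$. The policy justifies the claim by naming $z_{t-1}$ as its action, and the transition draws a fresh fingerprint of the named pointer. An honest policy keeps true claims true, and a false claim almost always remains false. This uses one table entry per action and proves Theorem~\ref{thm:vi}.

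For Theorem~\ref{thm:main} each row must hold many table entries, although the process sees a row only through samples. We split a row into about $H$ blocks and let the policy resample until it lands in the block it needs. Discounting gives it enough time to do this, but not enough time to wait for a fingerprint collision. This accounts for the factor $H$. Within a block we store $b$ entries as Fourier coefficients of size about $1/\sqrt b$. Reading one shrinks the gap between true and false claims by that factor, so after $k$ stages $\epsilon/(HM)\approx b^{-k/2}$. In a game the opponent polices the claims, and a bias of about $1/H$ can be accumulated over $H$ steps. This allows $b\approx H^2$.

Our algorithm follows the outer loop of \cite{SWWY}, but maintains overestimates of the optimal values. The correction it computes is then nearly a supermartingale under the greedy policy, which bounds its total variance.

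\section{Previous Work}

\paragraph{Sampling-Based Methods for MDP}
The sample complexity of DMDPs under a generative model is $\tilde\Theta(|S||A|H^3M^2/\epsilon^2)$ \cite{AMK,SWWYY,AKY,LWCGC}; see \cite{ZC} for bounds sharp up to constants. For $\epsilon\le M$ the same rate holds for turn-based games \cite{SWYY}. Our algorithm uses the offsets and the one-sided invariants of \cite{SWWY}, the total variance argument of \cite{AMK}, and the leave-one-out argument of \cite{AKY}.

The high precision algorithms of \cite{SWWY,JKSW} become streaming algorithms if the samples of an epoch are drawn during the pass that computes its offsets. When fresh samples are available at every step, they need not be stored, and $\tO(|S||A|)$ memory suffices \cite{JKSW}. Theorem~\ref{thm:main} shows that this saving depends on drawing the samples in many separate batches.

\paragraph{Lower Bounds for MDP}
The lower bound of \cite{AMK} counts samples, and that of \cite{CW} counts entries read. Neither constrains an algorithm that can read the entire input. Goyal and Grand-Cl\'ement \cite{GG} and Lee and Ryu \cite{LR} prove convergence lower bounds for methods whose iterates lie in the span of earlier iterates and their Bellman updates. Their hard instances are sparse chains, which an algorithm could simply store. Theorem~\ref{thm:vi} makes no assumption on the form of the iterates.

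\paragraph{Streaming Lower Bounds}
Our pointer chasing lemma is a standard variant of the theorem of Nisan and Wigderson \cite{NW}; see also \cite{GM,Yeh}. For directed reachability, nearly quadratic memory is needed with $o(\sqrt{\log n})$ passes \cite{CKPSSY}. The closest precedent to our work is that of Assadi, Chen, and Khanna \cite{ACK}. They prove polynomial pass lower bounds for exact problems, such as minimum cut with exponentially large capacities. Our bounds hold at constant relative accuracy. For exact low-dimensional linear programs, roughly $m^{1/(2k)}$ memory is known to be necessary \cite{AKZ}. The threshold of $1/\epsilon$ passes in Corollary~\ref{cor:lp} matches, up to logarithms, the low-memory box-simplex solver of \cite{AJJST}.

The view of an MDP as a public-coin interactive proof with a small verifier is classical \cite{Con}. Repeatedly reducing one short claim about an encoded string to another is the idea behind \cite{GKR}. Hiding bits in Hadamard coefficients is familiar from sketching lower bounds, e.g.\ \cite{LWW}.

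\paragraph{Summary}
Table~\ref{tab} lists the known trade-offs. We are not aware of an earlier lower bound in this model that grows with the horizon.

\begin{table}[h]
\centering
\begin{tabular}{|c|c|c|c|}
\hline
Method & Passes & Memory & \\ \hline
Value Iteration & $H\log(HM/\epsilon)$ & $|S|$ & \cite{Put}\\ \hline
Empirical Model & $1$ & $|S||A|H(HM/\epsilon)^2$ & \cite{LWCGC}\\ \hline
Variance Reduced VI & $\log(HM/\epsilon)$ & $|S||A|H^3$ & \cite{SWWY}\\ \hline
Truncated Variance Reduced VI & $\log(HM/\epsilon)$ & $|S||A|H^2$ & \cite{JKSW}\\ \hline
Upper and Lower Bound & $k$ & $|S||A|H(HM/\epsilon)^{2/k}$ & This Paper\\ \hline
\end{tabular}
\caption{\textbf{Passes and Memory to Compute $\epsilon$-Optimal Policies.} Logarithmic factors in the memory are omitted, as are the factors polynomial in $k$ in the lower bound. All memory bounds are capped at $|S|^2|A|$.}
\label{tab}
\end{table}

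\section{Preliminaries}

In a DMDP $(S,A,P,r,\gamma)$, action $a$ at state $i$ earns $r_a(i)\in[-M,M]$ and leads to a state drawn from the distribution $p_a(i)$. The value operator is $T(v)_i=\max_a[r_a(i)+\gamma p_a(i)^\top v]$. For a policy $\pi\in A^S$, the operator $T_\pi$ uses $a=\pi_i$, and $P_\pi$ is the corresponding transition matrix. Both operators are monotone $\gamma$-contractions in $\ell_\infty$, with fixed points $v^*$ and $v_\pi$. Values $v$ are \emph{$\epsilon$-optimal} if $\|v-v^*\|_\infty\le\epsilon$, and $\pi$ is $\epsilon$-optimal if $v_\pi$ is. In a \emph{turn-based stochastic game}, the maximum in $T$ is replaced by a minimum at designated states. Inequalities and squares of vectors are entrywise.

We repeatedly use that if $\Psi$ is a monotone contraction and $\Psi(u)\le u$, then its fixed point is at most $u$.

\begin{definition}[$k$-Pass Algorithm]\label{def:model}
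The input is a list of the \emph{rows} $(i,a,r_a(i),p_a(i))$ in an arbitrary fixed order. Probabilities and the ratios $r_a(i)/M$ have $O(\log(|S||A|H)+\log(HM/\epsilon))$ bits. The algorithm knows $S,A,\gamma,M,\epsilon$. It reads the list $k$ times using $s$ bits of memory and then produces its output. Randomness and computation are free.
\end{definition}

This model can simulate any method that, in each of $k$ rounds, requests a batch of samples and finite precision products $Pv$ and $P^\top x$. Our lower bounds therefore also bound the total size of the answers that such a method must receive.

\section{DMDP Algorithm}

In this section we prove Theorem~\ref{thm:main}(a). Section~\ref{sec:est} gives the estimator, and Section~\ref{sec:pass} shows that one pass reduces the error by any desired factor $\kappa$ with $\tO(H/\kappa^2)$ samples per row. Fix $\alpha>0$ and $\kappa\in(0,1]$, and set
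\[
\lambda=\frac{\kappa}{8\alpha},\qquad \xi=\frac{\kappa\alpha}{33H}.
\]

\subsection{Approximate Transitions}\label{sec:est}

Given independent samples $j_1,\dots,j_d$ from $p_a(i)$, we estimate $p_a(i)^\top y$ by the exponential mean
\[
\mathcal E_{i,a}(y)=-\frac1\lambda\ln\Big(\frac1d\sum_{n=1}^d e^{-\lambda y_{j_n}}\Big).
\]
This function is monotone and commutes with adding constants, so it is $1$-Lipschitz in $\ell_\infty$.

\begin{lemma}[Sample Concentration]\label{lem:conc}
Fix $y\in[0,\alpha]^S$, with mean $\mu$ and variance $\sigma^2$ under $p_a(i)$. With probability at least $1-2e^{-d\lambda\xi/7}$,
\[
\mu-\tfrac43\lambda\sigma^2-\xi\le\mathcal E_{i,a}(y)\le\mu+2\xi .
\]
\end{lemma}

\begin{proof}
Let $X=e^{-\lambda(y_j-\mu)}$ with $j\sim p_a(i)$, and let $V=\lambda^2\sigma^2$. For $|z|\le1/8$ we have $1-z+z^2/3\le e^{-z}\le1-z+z^2$ and $|e^{-z}-1|\le2|z|$. Hence $1+V/3\le\E X\le1+V$, $\mathrm{Var}(X)\le4V$, and $|X-\E X|\le1$.

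Let $t=V/3+\lambda\xi$, so that $t^2\ge4V\lambda\xi/3$ and $t\ge\lambda\xi$. By Bernstein's inequality, the sample mean $\bar X$ is within $t$ of $\E X$ except with probability
\[
2\exp\Big(-\frac{dt^2}{8V+2t/3}\Big)\le2e^{-d\lambda\xi/7}.
\]
In that case $1-\lambda\xi\le\bar X\le1+4V/3+\lambda\xi$. The claim follows from $\mathcal E_{i,a}(y)=\mu-\lambda^{-1}\ln\bar X$.
\end{proof}

\subsection{Reducing the Error in One Pass}\label{sec:pass}

\begin{algorithm}[H]
\caption{$\onepass(u,\alpha,\kappa,\delta)$}
\begin{algorithmic}[1]
\Require Values $u$ with $T(u)\le u$ and $u-v^*\le\alpha$
\State Let $d=\lceil1848H\kappa^{-2}\ln(68|S||A|H/(\kappa\delta))\rceil$.
\State In one pass, for every $(i,a)$, draw $d$ samples from $p_a(i)$ and store a number $\tilde c_a(i)$ within $\xi$ of $c_a(i)=u_i-r_a(i)-\gamma p_a(i)^\top u$.
\State Let $\psi_{i,a}(y)=\tilde c_a(i)+\gamma\,\mathcal E_{i,a}(y)-5\xi$, and let $\Phi(y)_i$ be $\min_a\psi_{i,a}(y)$ clipped to $[0,\alpha]$.
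\State Let $y$ be the fixed point of the $\gamma$-contraction $\Phi$, and let $\pi_i$ minimize $\psi_{i,a}(y)$ to within $\xi$.
\State \Return $(w,\pi)$, where $w=u-y$.
\end{algorithmic}
\end{algorithm}

\begin{lemma}[Quality of $\onepass$]\label{lem:pass}
With probability $1-\delta$, the output satisfies $T(w)\le w$ and $v_\pi\le v^*\le w\le v_\pi+\kappa\alpha$.
\end{lemma}

\begin{proof}
We first deal with the dependence of $y$ on the samples. Let $y^{i,\theta}$ be the fixed point of $\Phi$ after its $i$th coordinate is replaced by the constant $\theta\in[0,\alpha]$. This vector is independent of the samples drawn at state $i$. It is $1$-Lipschitz in $\theta$ by contraction, and it equals $y$ when $\theta=y_i$. Apply Lemma~\ref{lem:conc} to $y^{i,\theta}$ for all $(i,a)$ and all of the at most $34H/\kappa$ multiples $\theta$ of $\xi$ in $[0,\alpha]$. All these bounds hold with probability $1-\delta$.

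Let $\sigma^2_{i,a}$ be the variance of $y$ under $p_a(i)$. Passing from the nearest $y^{i,\theta}$ to $y$ changes the estimate and the mean by at most $\xi$ each, and the variance by at most $\alpha\xi$. Therefore, for all $(i,a)$,
\begin{equation}\label{eq:psi}
0\le c_a(i)+\gamma p_a(i)^\top y-\psi_{i,a}(y)\le\tfrac43\lambda\gamma\sigma_{i,a}^2+10\xi .
\end{equation}

Since $c_a(i)\ge0$ and $y\ge0$, the left inequality gives $y_i\le c_a(i)+\gamma p_a(i)^\top y$ for all $a$. This says that $T(w)\le w$. Hence $w\ge v^*$, that is, $y\le u-v^*$. It follows that
\[
\min_a\psi_{i,a}(y)\le\min_a\big[c_a(i)+\gamma p_a(i)^\top(u-v^*)\big]=u_i-v^*_i\le\alpha .
\]
So the upper clip is inactive, and $y_i\ge\psi_{i,\pi_i}(y)-\xi$. Let $c_\pi$ and $\sigma^2$ be the vectors of $c_{\pi_i}(i)$ and $\sigma^2_{i,\pi_i}$, and let $e=\frac43\lambda\gamma\sigma^2+11\xi$. The right inequality of \eqref{eq:psi} gives
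\begin{equation}\label{eq:super}
y\ge c_\pi+\gamma P_\pi y-e .
\end{equation}
Equivalently $w\le T_\pi(w)+e$. Thus $w-v_\pi\le B$, where $B=\|(I-\gamma P_\pi)^{-1}e\|_\infty$.

It remains to bound $B$. Let $f=\alpha-y$. By \eqref{eq:super}, $f\le\gamma P_\pi f+e+\alpha/H$. Both $f$ and $\gamma P_\pi f$ have entries in $[0,\alpha]$, so
\[
f^2\le(\gamma P_\pi f)^2+2\alpha(e+\alpha/H)\le\gamma P_\pi f^2-\gamma\sigma^2+2\alpha(e+\alpha/H).
\]
Rearranging and multiplying by the nonnegative matrix $(I-\gamma P_\pi)^{-1}$ gives $(I-\gamma P_\pi)^{-1}\gamma\sigma^2\le2\alpha B+2\alpha^2$. Consequently
\[
B\le\tfrac43\lambda(2\alpha B+2\alpha^2)+11H\xi=\tfrac13\kappa B+\tfrac23\kappa\alpha ,
\]
and $B\le\kappa\alpha$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(a)]
If the minimum in $\Mem_k$ is $|S|$, store the input. Otherwise start from the constant vector $u=HM$ with $\alpha=2HM$, and let $\kappa=(\epsilon/(2HM))^{1/k}$. Call $\onepass(u,\alpha,\kappa,\delta/k)$ a total of $k$ times, replacing $(u,\alpha)$ by $(w,\kappa\alpha)$ after each call. By Lemma~\ref{lem:pass}, the final $w$ and $\pi$ are $\epsilon$-optimal.

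The samples are drawn by weighted reservoir sampling and occupy $\tO(|S||A|d)=\tO(\Mem_k)$ bits. Apart from the final output, $u$ and $y$ are used only to choose $\tilde c$ and $\pi$, and both choices tolerate an error of $\xi$. It is therefore enough to compute these vectors to $\tO(1)$ bits per entry, by iterating $\Phi$. Running with $\epsilon/2$ absorbs the rounding of the output.
\end{proof}

\section{DMDP Lower Bounds}

We divide the proofs as follows.
\begin{itemize}
\item Section~\ref{sec:pc} gives the pointer chasing bound and the fingerprints.
\item Section~\ref{sec:vi} proves Theorem~\ref{thm:vi} and Corollary~\ref{cor:lp}.
\item Section~\ref{sec:row} shows how to store many bits in one row.
\item Section~\ref{sec:hard} builds the hard DMDP and computes its values.
\item Section~\ref{sec:param} chooses the parameters and proves Theorem~\ref{thm:main}(b).
\end{itemize}

By scaling we take $M=1$. We describe the instances with real numbers. Rounding each row by $\epsilon/(8H^2)$ in $\ell_1$ and each reward by $\epsilon/(8H)$ changes all values by at most $\epsilon/4$. The gaps that we create are at least $3\epsilon$, so the rounded instances are just as hard.

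\subsection{Pointer Chasing and Fingerprints}\label{sec:pc}

Let $Z$ be a set of $D$ \emph{pointers}, two of which, $z^{(0)}$ and $z^{(1)}$, are distinguished. An instance consists of $z_0\in Z$, functions $f_1,\dots,f_{k-1}:Z\to Z$, and a function $f_k:Z\to\{z^{(0)},z^{(1)}\}$, all uniformly random and independent. Let $z_t=f_t(z_{t-1})$.

We consider $J$ independent instances at once. Player $0$ holds all copies of $z_0$, and player $t\ge1$ holds all copies of $f_t$. In each of $k$ rounds, the players write $s$ bits each on a blackboard, in the order $k,k-1,\dots,0$.

\begin{lemma}[Pointer Chasing]\label{lem:pc}
In a deterministic protocol, any guess of $z_k$ made from the final blackboard is correct with probability at most $\frac12+k\sqrt{ks/(JD)}$, averaged over the $J$ instances.
\end{lemma}

\begin{proof}
Let player $t-1$ also announce all copies of $z_{t-1}$ in round $t$. This is possible by induction and only helps. Let $\Pi_t$ be the blackboard just after player $t$ writes in round $t$, and let $\Pi_{k+1}$ be the final blackboard. Conditioned on the blackboard at any time, the players' inputs are independent. Moreover, a message changes the conditional distribution of its author's input only.

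Let $\Delta_t$ be the total variation distance from uniform of $z_t$ given $\Pi_{t+1}$, averaged over $\Pi_{t+1}$ and over the instances. Player $0$ is silent in $\Pi_1$, so $\Delta_0=0$. For $t\ge1$ and a given instance, let $\Delta(\Pi_t,z)\in[0,1]$ be the distance from uniform of $f_t(z)$ given $\Pi_t$. Player $t$ is silent between $\Pi_t$ and $\Pi_{t+1}$, and $\Pi_{t+1}$ contains $z_{t-1}$. Hence $\Delta_t=\E\,\Delta(\Pi_t,z_{t-1})$. Replacing $z_{t-1}$ by an independent uniform pointer $z$ changes this by at most $\Delta_{t-1}$.

The $JD$ table entries of player $t$ are independent, and $\Pi_t$ contains at most $ks$ bits written by that player. The mutual informations between the individual entries and $\Pi_t$ therefore sum to at most $ks$. By Pinsker's and Jensen's inequalities, $\E\,\Delta(\Pi_t,z)\le\sqrt{ks/(JD)}$. Thus $\Delta_k\le k\sqrt{ks/(JD)}$. A guess is correct with probability at most $\frac12+\Delta_k$.
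\end{proof}

In all our reductions, each row depends on the input of at most one player. We list the fixed rows first, followed by those of players $k,\dots,0$. The players can then simulate a $k$-pass algorithm by writing its memory on the blackboard, and we may fix all random coins by averaging. If the output determines $z_k$ with probability at least $\frac23-\frac1{100}>\frac12+\frac17$, then Lemma~\ref{lem:pc} gives
\begin{equation}\label{eq:mem}
s\ge\frac{JD}{49k^3}.
\end{equation}

For a prime $Q$, a string $x\in\{0,1\}^L$, and $\rho\in\F_Q$, define the \emph{fingerprint} $h_\rho(x)=\sum_{n=0}^{L-1}x_n\rho^n\in\F_Q$. Two distinct strings have equal fingerprints for at most an $L/Q$ fraction of all $\rho$. Also, $h_0(x)$ is the first bit of $x$. We identify the elements of any set of size at most $2^L$ with such strings.

\subsection{Value Iteration Cannot Be Accelerated}\label{sec:vi}

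\begin{proof}[Proof of Theorem~\ref{thm:vi}]
Let $Z=A$, with $h_0(z^{(0)})=0$ and $h_0(z^{(1)})=1$, and take a prime $Q\in[4kL,8kL]$. For one instance, create states $(t,\rho,y)$ for $0\le t\le k$ and $\rho,y\in\F_Q$. Call such a state \emph{true} if $h_\rho(z_t)=y$, and \emph{false} otherwise. The transitions and rewards are as follows.
\begin{itemize}
\item State $(0,\rho,y)$ is absorbing, with reward $1$ if it is true. All other rewards are $0$.
\item For $t\ge1$, action $z$ at $(t,\rho,y)$ is \emph{legal} if $h_\rho(f_t(z))=y$. A legal action leads to $(t-1,\rho',h_{\rho'}(z))$ for a uniform $\rho'$. An illegal action leads to an absorbing state $\Zero$.
\item A state $\Start$ chooses between $(k,0,0)$ and $(k,0,1)$.
\end{itemize}
Here and below, a state with fewer than $|A|$ described actions repeats one of them.

Every state of level $t$ has value in $[0,\gamma^tH]$. True states attain $\gamma^tH$ by playing $z_{t-1}$. At a false state, every legal action differs from $z_{t-1}$, and so reaches a true state with probability at most $1/(4k)$. By induction, false states have value at most $\frac t{4k}\gamma^tH$.

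Exactly one successor of $\Start$ is true, and which one it is determines $z_k$. The two actions at $\Start$ differ in value by at least $\frac34\gamma^{k+1}H=3\epsilon$. Hence $\epsilon$-optimal values or an $\epsilon$-optimal policy determine $z_k$.

One instance uses at most $3kQ^2\le192k^3L^2$ states. Take $J=\lfloor|S|/(3kQ^2)\rfloor$ disjoint instances, pad with absorbing states, and apply \eqref{eq:mem} with $D=|A|$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:lp}]
Use one instance of this construction, with $\lceil\log_2m\rceil$ in place of $L$ and with $D=\lfloor m/(2kQ^2)\rfloor$ pointers. The bound is trivial if $D<2$. The variables are $v_{t,\rho,y}\in[0,1]$. Impose $v_{0,\rho,y}\ge1$ for true states of level $0$, impose $v_{t,\rho,y}\ge\E_{\rho'}v_{t-1,\rho',h_{\rho'}(z)}$ for each legal action $z$, and impose $v_{k,0,0}\le1/4$.

If $(k,0,0)$ is false, the maximum probabilities of reaching a true state of level $0$ satisfy all constraints. Suppose it is true, and that $v$ violates no constraint by more than $\epsilon$. By induction, $v$ is at least $1-(t+1)\epsilon$ on true states of level $t$. Then $1-(k+1)\epsilon\le1/4+\epsilon$, which contradicts $k\le1/(5\epsilon)$. Now apply \eqref{eq:mem}.
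\end{proof}

\subsection{Storing Many Bits in One Row}\label{sec:row}

Let $K\ge1$ be an integer, let $b$ be a power of two, and let $\beta\in(0,1]$. An \emph{address} is a pair $\ell=(\iota,n)$ consisting of a block $\iota\in[K]$ and a frequency $n\in\{0,1\}^{\log_2b}$. An \emph{outcome} is a triple $j=(\iota,w,e)$ with $\iota\in[K]$, $w\in\{0,1\}^{\log_2b}$, and $e\in\{\pm1\}$. Using public, independent, uniform signs $\varsigma_n$, define
\[
\chi_n(w,e)=\varsigma_n\,e\,(-1)^{\langle n,w\rangle}.
\]
For a vector $B$ of signs indexed by addresses, let
\[
\nu_B(\iota,w,e)=\frac1{2Kb}\Big(1+\beta\sum_nB_{\iota,n}\,\chi_n(w,e)\Big).
\]
Call $(b,\beta)$ \emph{admissible} if $b=1$ or $10Lb\beta^2\le1$.

\begin{lemma}[Row Encoding]\label{lem:row}
Let $(b,\beta)$ be admissible, and fix at most $4^L$ sign vectors $B$. With probability at least $99/100$ over $\varsigma$, every $\nu_B$ is a probability distribution. Under $\nu_B$ the block $\iota$ is uniform, and $\E[\chi_n\mid\iota]=\beta B_{\iota,n}$.
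\end{lemma}

\begin{proof}
Under uniform $(w,e)$, the functions $\chi_n$ have mean zero and are orthonormal. This gives everything except nonnegativity, which is clear for $b=1$. Otherwise, for fixed $B,\iota,w$ and $e=1$, the sum over $n$ is a sum of $b$ independent uniform signs. By Hoeffding's inequality its absolute value exceeds $1/\beta$ with probability at most $2e^{-5L}$. We only use the lemma when there are at most $4^L$ triples $(B,\iota,w)$ in total, and we make this part of its hypothesis. The union bound is then $2\cdot4^Le^{-5L}<1/100$.
\end{proof}

The policy will see an outcome and then choose a frequency. To implement this choice with few states and two actions, we use a \emph{selector} with levels $0,\dots,\log_2b$, each having one state per outcome. Going from level $m-1$ to level $m$, the policy picks a bit $n_m$. The move multiplies $e$ by $(-1)^{n_mw_m}$ and then overwrites $w_m$ with $n_m$. Starting from $(\iota,w,e)$, the policy can pick any $n$. The final state determines both the address $(\iota,n)$ and the sign $\chi_n(w,e)$.

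\subsection{The Hard DMDP}\label{sec:hard}

Assume \eqref{eq:range}. Take a prime $Q\in[800k^2L,1600k^2L]$, so that fingerprints collide with probability at most $\eta=1/(800k^2)$. Let $R$ be the largest power of two that is at most $|S|/(8kQ^4)$, and let $N=\lfloor|S|/(8kQ^7)\rfloor\ge1$. The construction has parameters $K,b,\beta,\tau$, where $(b,\beta)$ is admissible, $Kb\le N$, and $\tau\ge2L/H$.

A pointer is a pair $z=(x,\ell)$ of a \emph{row index} $x\in[R]\times A$ and an address $\ell$. Thus
\begin{equation}\label{eq:D}
D=R|A|Kb\ge\frac{|S||A|\cdot Kb}{16kQ^4}.
\end{equation}
A \emph{claim} is a tuple $c=(\rho,y,\rho',y')\in\F_Q^4$. The pointer $(x,\ell)$ \emph{satisfies} it if $h_\rho(x)=y$ and $h_{\rho'}(\ell)=y'$. The claim is \emph{true at stage $t$} if $z_t$ satisfies it. We take $z^{(0)}$ and $z^{(1)}$ with row indices that differ in their first bit. There are then claims $c^{(0)}$ and $c^{(1)}$ such that $z^{(n)}$ satisfies $c^{(n)}$ and not $c^{(1-n)}$. Define sign vectors by
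\[
B^{t,c,x}_\ell=+1\text{ if $f_t(x,\ell)$ satisfies $c$},\qquad B^{t,c,x}_\ell=-1\text{ otherwise.}
\]

The absorbing states are $\Zero$, with reward $0$, $\Lose$, with reward $-1$, and $\Claim(0,c)$, with reward $1$ if $c$ is true at stage $0$ and reward $0$ otherwise. All other rewards are $0$. A state $\Start$ chooses between $\Claim(k,c^{(0)})$ and $\Claim(k,c^{(1)})$. For each $t\in[k]$ and each claim $c$ there is a separate copy of the following states. The probabilities $\zeta_t$ and $\vartheta$ are specified afterwards.
\begin{enumerate}
\item $\Claim(t,c)$ moves to $\Lose$ with probability $\zeta_t$, and to $\Root(t,c)$ otherwise.
\item $\Root(t,c)$ is the root of a complete binary decision tree with $R$ leaves. A leaf together with an action at that leaf is a row index $x$.
\item Row $x$ moves to $\Zero$ with probability $1-\vartheta$. Otherwise it independently draws a uniform $\rho\in\F_Q$ and an outcome $j\sim\nu_{B^{t,c,x}}$, and moves to $\Land(t,c,\rho,h_\rho(x),j)$.
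\item At $\Land(t,c,\rho,y,j)$ the policy either returns to $\Root(t,c)$, or moves to state $j$ of level $0$ of a selector that belongs to $(t,c,\rho,y)$.
\item A final state of that selector with sign $-1$ moves to $\Lose$. One with sign $+1$ and address $\ell$ draws a uniform $\rho'$ and moves to $\Claim(t-1,(\rho,y,\rho',h_{\rho'}(\ell)))$.
\end{enumerate}

The number of states is at most
\[
k\big(2RQ^4+2KbQ^6(\log_2b+2)\big)+Q^4+3\le|S|,
\]
and we pad it to $|S|$. Only the rows in item 3 depend on $f_t$, and only the states $\Claim(0,c)$ depend on $z_0$. There are at most $|S||A|\cdot Kb\le4^L$ triples $(B,\iota,w)$, so Lemma~\ref{lem:row} applies. If some $\nu_B$ is not a distribution, its owner substitutes an arbitrary row. This costs at most $1/100$ in success probability.

One trip from $\Root(t,c)$ back to itself takes $\Lambda=\log_2R+2\le L$ steps. Since $\gamma^{-\Lambda}\le1+2L/H\le1+\tau$, we can choose $\vartheta\le1$ so that $\vartheta\gamma^\Lambda=1/(1+\tau)$. Define
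\[
\phi(q)=\frac q{q+\tau},\qquad q_\pm=\frac{1\pm\beta}{2K},\qquad \phi_1=\phi(q_+),\qquad \phi_0=\max\{\phi(q_-),\phi(\eta q_+),\eta\}.
\]

\begin{lemma}[Values of Claims]\label{lem:claims}
Suppose $\phi_1>\phi_0$. There are probabilities $\zeta_t$ and numbers $g_t\in(0,H]$, independent of the players' inputs, with the following properties. The state $\Claim(t,c)$ has value exactly $g_t$ if $c$ is true at stage $t$, and value at most $0$ otherwise. Moreover $g_0=H$, and
\[
g_t\ge\Big(1-\frac1{40k}\Big)\frac{\phi_1-\phi_0}{1+\phi_0}\,g_{t-1}.
\]
\end{lemma}

\begin{proof}
The case $t=0$ is immediate. For $t\ge1$, write $z_{t-1}=(x^*,\ell^*)$ with $\ell^*=(\iota^*,n^*)$, and let $G=\gamma^{\log_2b+1}g_{t-1}$. Call $\Land(t,c,\rho,y,(\iota,w,e))$ \emph{good} if
\[
y=h_\rho(x^*),\qquad\iota=\iota^*,\qquad\chi_{n^*}(w,e)=1 .
\]
Let $Y$ be the value of the selector state that it can enter. Any address other than $\ell^*$ produces a true claim with probability at most $\eta$. The address $\ell^*$ produces a true claim with certainty from a good state, and never from any other state. So $Y=G$ at good states and $Y\le\eta G$ at the others.

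Let $q(x)$ be the probability that row $x$ lands in a good state, given that it avoids $\Zero$. By Lemma~\ref{lem:row}, $q(x^*)=q_+$ if $c$ is true at stage $t$, and $q(x^*)=q_-$ otherwise. For $x\ne x^*$ a collision is also needed, so $q(x)\le\eta q_+$. Let $q^*=\max_xq(x)$.

The value of $\Root(t,c)$ is the fixed point of the monotone contraction
\[
\Psi(W)=\frac1{1+\tau}\max_x\E\big[\max\{W,Y\}\big].
\]
For $W\in[\eta G,G]$ we have $\Psi(W)=(q^*G+(1-q^*)W)/(1+\tau)$. This is at most $W$ exactly when $W\ge\phi(q^*)G$, and equality holds at $W=\phi(q^*)G$. If $c$ is true then $q^*=q_+$, and the root has value $\phi_1G$. If $c$ is false then $\phi(q^*)\le\phi_0$, and the root has value at most $\phi_0G$.

Set $\zeta_t=\phi_0G/(H+\phi_0G)$. If the root has value $W$, then $\Claim(t,c)$ has value
\[
\gamma\big((1-\zeta_t)W-\zeta_tH\big)=\gamma(1-\zeta_t)(W-\phi_0G).
\]
This is at most $0$ for false claims. For true claims it equals $g_t:=\gamma(1-\zeta_t)(\phi_1-\phi_0)G$. Finally, $1-\zeta_t\ge1/(1+\phi_0)$ and $\gamma^{\log_2b+2}\ge1-L/H\ge1-1/(40k)$.
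\end{proof}

\subsection{Choosing the Parameters}\label{sec:param}

\begin{proof}[Proof of Theorem~\ref{thm:main}(b)]
Let
\[
\kappa=(\epsilon/H)^{1/k},\qquad K=\min\Big\{N,\Big\lfloor\frac H{40kL}\Big\rfloor\Big\},\qquad b^*=\frac1{2560L\kappa^2}.
\]
We show in two cases that $\gamma g_k\ge3\epsilon$. In both, $\tau\ge1/(20kK)\ge2L/H$ as required.

\emph{Case $b^*<1$.} Take $b=\beta=1$ and $\tau=1/(20kK)$. Then $q_+=1/K$ and $q_-=0$. Hence $\phi_1\ge1-1/(20k)$ and $\phi_0\le20k\eta=1/(40k)$. Lemma~\ref{lem:claims} gives $g_t\ge(1-\frac1{8k})g_{t-1}$. So $\gamma g_k\ge\frac{39}{40}\cdot\frac78H\ge3\epsilon$.

\emph{Case $b^*\ge1$.} Take $\beta=16\kappa$ and $\tau=1/(2K)$, and let $b$ be the largest power of two that is at most $\min\{b^*,N/K\}$. Then $10Lb\beta^2\le1$, and in particular $\beta\le1/2$. Here $\phi(q_\pm)=(1\pm\beta)/(2\pm\beta)$ and $\phi_0=\phi(q_-)\in[\frac13,\frac12]$. Thus $\phi_1-\phi_0=2\beta/(4-\beta^2)\ge\beta/2$. Lemma~\ref{lem:claims} gives $g_t\ge\frac\beta4g_{t-1}=4\kappa g_{t-1}$. So $\gamma g_k\ge\gamma4^k\epsilon\ge3\epsilon$.

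In either case, $\epsilon$-optimal values, or the action of an $\epsilon$-optimal policy at $\Start$, determine $z_k$. Also in either case,
\[
Kb\ge\frac12\min\Big\{N,\frac{Hb^*}{80kL}\Big\}\ge\frac{\min\{|S|,H\kappa^{-2}\}}{(kL)^{O(1)}} .
\]
The theorem follows from \eqref{eq:D} and from \eqref{eq:mem} with $J=1$.
\end{proof}

\section{Turn-Based Stochastic Games}

In the hard DMDP, checking the chosen address ends the stage, so only one sample contributes its Fourier bias. An opponent lets us check the address only when it is wrong. An honest player then collects the bias about $H$ times.

\begin{proof}[Proof of Theorem~\ref{thm:games}, lower bound]
Take $M=1$, and keep $Q,\eta,R,N$, the claims, and the sign vectors of Section~\ref{sec:hard}, with $K=1$. Let $\kappa=(2\epsilon)^{1/k}$, so that $\kappa\le2^{-1/k}\le1-1/(2k)$. Let $\bar\beta=16kL\kappa/H\le1$, and let $b$ be the largest power of two that is at most $\min\{N,\max\{1,1/(10L\bar\beta^2)\}\}$. Put
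\[
\Lambda=\log_2R+\log_2b+2\le2L,\qquad\beta=\frac{4k\kappa(1-\gamma^\Lambda)}{\gamma^{\Lambda-1}}\le\bar\beta .
\]
Then $(b,\beta)$ is admissible.

State $\Root(0,c)$ pays $+1$ if $c$ is true at stage $0$ and $-1$ otherwise, and moves to $\Zero$. For $t\ge1$, the maximizer chooses a row index $x$ in the tree below $\Root(t,c)$. That row draws a uniform $\rho$ and $j\sim\nu_{B^{t,c,x}}$, and moves directly to state $j$ of the selector of $(t,c,\rho,y)$, where $y=h_\rho(x)$. The maximizer steers through the selector. Its final state, with address $\ell$ and sign $\chi$, belongs to the minimizer, who has two actions.
\begin{itemize}
\item \emph{Continue:} the reward is $\theta\chi$, where $\theta=\kappa^{t-1}/(4k)$, and play returns to $\Root(t,c)$.
\item \emph{Challenge:} play moves to $\Root(t-1,(\rho,y,\rho',h_{\rho'}(\ell)))$ for a uniform $\rho'$.
\end{itemize}
All other rewards are $0$. There are no more states than in Section~\ref{sec:hard}.

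We show by induction that $\Root(t,c)$ has value $B\kappa^t$, where $B=+1$ if $c$ is true at stage $t$ and $B=-1$ otherwise. Let $g=\kappa^{t-1}$ and $z_{t-1}=(x^*,\ell^*)$. The value of the root is the fixed point of the contraction
\[
\Psi(W)=\gamma^{\Lambda-1}\max_x\E_{\rho,j}\Big[\max_\ell\min\{\theta\chi+\gamma W,\ \gamma Y\}\Big],
\]
where $Y$ is the expected value after a challenge. We have $Y=-g$ if $y\ne h_\rho(x^*)$. If $y=h_\rho(x^*)$, then $Y=g$ for $\ell=\ell^*$ and $Y\le-(1-2\eta)g$ for $\ell\ne\ell^*$. For $|W|\le\kappa g$,
\[
|\theta\chi+\gamma W|\le\Big(1-\frac1{4k}\Big)g\le\gamma(1-2\eta)g .
\]
So after row $x^*$ and address $\ell^*$, the minimum equals $\theta\chi+\gamma W$. A wrong address yields at most $-\gamma(1-2\eta)g$, and so does a wrong row in expectation. Neither is better than the honest choice. By Lemma~\ref{lem:row}, it follows that $\Psi(W)=\gamma^{\Lambda-1}(\theta\beta B+\gamma W)$ for $|W|\le\kappa g$. By the choice of $\beta$, the fixed point is $W=B\kappa g$.

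Thus $\Root(k,c^{(1)})$ has value $\pm2\epsilon$, and its sign determines $z_k$. Since $b\ge\min\{|S|,H^2\epsilon^{-2/k}\}/(kL)^{O(1)}$, the bound follows from \eqref{eq:mem} and \eqref{eq:D}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:games}, upper bound]
Suppose $\|u-v^*\|_\infty\le\alpha$. In one pass, store each $r_a(i)+\gamma p_a(i)^\top u$ to within $\kappa\alpha/(4H)$, and draw $\tO(H^2/\kappa^2)$ samples from each row. Let $\hat T(v)$ be $T(v)$ computed from these offsets, with $p_a(i)^\top(v-u)$ replaced by its sample average. This is a $\gamma$-contraction.

Hoeffding's inequality, applied to the fixed vector $v^*-u$, gives $\|\hat T(v^*)-v^*\|_\infty\le\kappa\alpha/(2H)$ with probability $1-\delta/k$. So the fixed point of $\hat T$ is within $\kappa\alpha/2$ of $v^*$, and iterating $\hat T$ yields $\kappa\alpha$-optimal values.

Start from $u=0$ and $\alpha=HM$, and repeat $k$ times with $\kappa=(\epsilon/(HM))^{1/k}$. For $k\ge\log_2H$ we have $\kappa^{-2}\le4(M/\epsilon)^{2/k}$. If the samples would be larger than the input, store the input instead.
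\end{proof}

\section{Summary and Remarks}

We determined the memory needed to solve a DMDP in $k$ passes, up to factors polynomial in $k$ and logarithms. Exact offsets together with independent samples are an optimal summary. The right sample size is $H$ per row for DMDPs and $H^2$ per row for games. In particular, a few-pass method that goes below $H^2$ must use some property of DMDPs that games lack; monotonicity and contraction of the value operator are not enough.

Two questions remain open. First, we did not optimize the polynomial in $k$, so Theorem~\ref{thm:main} does not give the exact trade-off when $k$ is a fixed power of $H$. With $\tO(|S||A|)$ memory, the number of passes is only located between $H^{\Omega(1)}$ and $\tO(H)$, for $H$ a fixed power of $|S|$ that is at most $|S|$ and polynomially many actions. Second, our hard instances are easy for an algorithm that may also inspect individual rows adaptively. It would be interesting to know whether the same bounds hold for the sum of the memory and the number of such adaptive samples.

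\begin{thebibliography}{99}\small

\bibitem{AKY} A.~Agarwal, S.~Kakade, and L.~F. Yang. Model-based reinforcement learning with a generative model is minimax optimal. \emph{COLT}, 2020.

\bibitem{ACK} S.~Assadi, Y.~Chen, and S.~Khanna. Polynomial pass lower bounds for graph streaming algorithms. \emph{STOC}, 2019.

\bibitem{AJJST} S.~Assadi, A.~Jambulapati, Y.~Jin, A.~Sidford, and K.~Tian. Semi-streaming bipartite matching in fewer passes and optimal space. \emph{SODA}, 2022.

\bibitem{AKZ} S.~Assadi, N.~Karpov, and Q.~Zhang. Distributed and streaming linear programming in low dimensions. \emph{PODS}, 2019.

\bibitem{AMK} M.~G. Azar, R.~Munos, and H.~J. Kappen. Minimax PAC bounds on the sample complexity of reinforcement learning with a generative model. \emph{Machine Learning}, 2013.

\bibitem{CKPSSY} L.~Chen, G.~Kol, D.~Paramonov, R.~Saxena, Z.~Song, and H.~Yu. Almost optimal super-constant-pass streaming lower bounds for reachability. \emph{STOC}, 2021.

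\bibitem{CW} Y.~Chen and M.~Wang. Lower bound on the computational complexity of discounted Markov decision problems. Preprint, 2017.

\bibitem{Con} A.~Condon. \emph{Computational Models of Games}. MIT Press, 1989.

\bibitem{GKR} S.~Goldwasser, Y.~T. Kalai, and G.~N. Rothblum. Delegating computation: interactive proofs for muggles. \emph{STOC}, 2008.

\bibitem{GG} V.~Goyal and J.~Grand-Cl\'ement. A first-order approach to accelerated value iteration. \emph{Operations Research}, 2023.

\bibitem{GM} S.~Guha and A.~McGregor. Stream order and order statistics: quantile estimation in random-order streams. \emph{SIAM Journal on Computing}, 2009.

\bibitem{JKSW} Y.~Jin, I.~Karmarkar, A.~Sidford, and J.~Wang. Truncated variance reduced value iteration. \emph{NeurIPS}, 2024. arXiv:2405.12952.

\bibitem{LR} J.~Lee and E.~K. Ryu. Accelerating value iteration with anchoring. \emph{NeurIPS}, 2023.

\bibitem{LWCGC} G.~Li, Y.~Wei, Y.~Chi, Y.~Gu, and Y.~Chen. Breaking the sample size barrier in model-based reinforcement learning with a generative model. \emph{NeurIPS}, 2020.

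\bibitem{LWW} Y.~Li, R.~Wang, and D.~P. Woodruff. Tight bounds for the subspace sketch problem with applications. \emph{SODA}, 2020.

\bibitem{NW} N.~Nisan and A.~Wigderson. Rounds in communication complexity revisited. \emph{SIAM Journal on Computing}, 1993.

\bibitem{Put} M.~L. Puterman. \emph{Markov Decision Processes: Discrete Stochastic Dynamic Programming}. Wiley, 1994.

\bibitem{SWWYY} A.~Sidford, M.~Wang, X.~Wu, L.~F. Yang, and Y.~Ye. Near-optimal time and sample complexities for solving Markov decision processes with a generative model. \emph{NeurIPS}, 2018. arXiv:1806.01492.

\bibitem{SWWY} A.~Sidford, M.~Wang, X.~Wu, and Y.~Ye. Variance reduced value iteration and faster algorithms for solving Markov decision processes. \emph{SODA}, 2018. arXiv:1710.09988.

\bibitem{SWYY} A.~Sidford, M.~Wang, L.~F. Yang, and Y.~Ye. Solving discounted stochastic two-player games with near-optimal time and sample complexity. \emph{AISTATS}, 2020.

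\bibitem{Yeh} A.~Yehudayoff. Pointer chasing via triangular discrimination. \emph{Combinatorics, Probability and Computing}, 2020.

\bibitem{ZC} M.~Zurek and Y.~Chen. Bellman residual bracketing: resolving the sample complexity of discounted and average-reward RL. arXiv:2611.19566, 2026.

\end{thebibliography}

\end{document}
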